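# Sparse Components of Sparse Low-rank Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a low-rank tensor with many zeros must be built from sparse components. The question comes from covariate-assisted completion of click-through tensors, where zeros in the data are modeled by zeros in the latent factors. For matrices the answer is yes, with no increase in the number of components. For higher orders it is no, and we find the exact price. Every order-$k$ tensor of rank $R$ is a sum of $\binom{R+k-2}{k-1}$ rank-one terms, each as sparse as the tensor up to a dimension-free factor. This number cannot be lowered, even for nonnegative tensors with orthogonal factors, and a coupled covariate matrix does not raise it. If the tensor is only within relative distance $\epsilon$ of rank $R$, then $\Theta_k\big((R\log(1/\epsilon))^{k-1}\big)$ sparse terms are necessary and sufficient to match this accuracy up to a constant. As a by-product, we obtain the optimal rank dependence for recovery under noise bounded in sparse spectral norm.

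## 1 Introduction

Many data tensors are both nearly low-rank and sparse. A standard way to use the two properties together is to fit a CP decomposition with sparse factor vectors (Allen, 2012; Sun et al., 2017). Ibriga and Sun (2021) take this route for a user $\times$ ad $\times$ device tensor of click-through rates, coupled to a matrix of ad covariates. The zeros they observe are in the tensor, while the zeros their method COSTCO imposes are in the factors. They link the two by noting that a short sum of sparse rank-one tensors is sparse.

The modeling step needs the converse. *If a low-rank tensor is sparse, is it a short sum of sparse rank-one tensors, and how short?*

The true components need not be sparse. Let $\mathbf z\in\{0,1\}^n$ flag a small fraction $\alpha$ of the indices, and put $\bar{\mathbf z}=\mathbf 1-\mathbf z$. The tensor that records whether at least one of its three indices is flagged is

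$$
\mathbf 1\otimes\mathbf 1\otimes\mathbf 1-\bar{\mathbf z}\otimes\bar{\mathbf z}\otimes\bar{\mathbf z}
\;=\;\mathbf z\otimes\bar{\mathbf z}\otimes\bar{\mathbf z}+\mathbf 1\otimes\mathbf z\otimes\bar{\mathbf z}+\mathbf 1\otimes\mathbf 1\otimes\mathbf z. \tag{1}
$$

Its density is at most $3\alpha$. The left side is its only two-term decomposition (Kruskal, 1977), and both terms are almost fully dense. The right side restores sparsity with one extra term.

In this article we determine how many terms are needed in general. For third-order tensors of rank $R$ the answer is exactly $R(R+1)/2$. With fewer terms, some component may have to be denser than the tensor by a power of the dimension. With $R$ sparse terms, the best fit may explain only about a fraction $2/(R+1)$ of the squared norm. This is a bias of the model, so neither more observations nor better covariates remove it.

We then treat sparse tensors that are only approximately low-rank. Here no fixed number of sparse terms is competitive with the best low-rank fit, even at rank one. We determine the trade-off between the number of terms and the loss in accuracy, up to constants that depend only on the order.

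### 1.1 Related work and paper organization

**Models with sparse factors or side information:** Sun et al. (2017), Jain et al. (2017) and Ibriga and Sun (2021) assume sparse factors. Woodruff and Yasuda (2022) study matrix approximation with sparse singular vectors. Li and Ng (2026) sharpen the theory of coupled completion in a Tucker model without sparsity. These works do not derive sparse factors from sparse entries, and to our knowledge the number of terms this takes has not been studied.

**Structure of sparse low-rank arrays:** The closest result is Lemma 4 of Golovnev et al. (2016). They choose a basis greedily in order of sparsity, and find a principal submatrix with sparse row and column bases. We use the same greedy order, but decompose the whole array. Interpolative decompositions (Song et al., 2019; Zhang et al., 2025) retain the sparsity of the selected fibers, which by itself does not control the support of each rank-one term. Trunschke et al. (2023) write any sparse tensor as a sparse tensor train, with ranks that can be as large as the number of nonzero entries.

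**Borrowed tools:** Our lower bounds combine a fooling-set argument with the divided differences familiar from border rank (de Silva and Lim, 2008). Lemma 4 below is a variant of online leverage score sampling (Cohen et al., 2016) and online column selection (Bhaskara et al., 2019). We prove the form we need and claim no novelty for it.

**Paper organization:** Section 2 fixes notation. Section 3 gives the model and the algorithm, and Section 4 states the results. The paper is theoretical and reports no experiments. Extensions and proofs are in the supplementary material.

## 2 Notation and Preliminaries

All arrays are real. The rank of a tensor $\mathcal T\in\mathbb R^{n_1\times\cdots\times n_k}$ is its CP rank. We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_0$ for the number of nonzero entries. A mode-1 fiber is a vector obtained by fixing all indices but the first. The contraction $\mathcal T\times_1\mathbf u$ has order $k-1$, and its rank is at most that of $\mathcal T$.

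A *box* is a product $A_1\times\cdots\times A_k$ of index sets. The support of a rank-one tensor is a box. The sparse spectral norm is

$$
\|\mathcal E\|_{\langle t\rangle}=\max\{\langle\mathcal E,\mathcal S\rangle:\ \operatorname{rank}\mathcal S=1,\ \|\mathcal S\|_F=1,\ \|\mathcal S\|_0\le t\}.
$$

For $k=3$, it is the maximum of the norms $\|\mathcal E\|_{<d_1,d_2,d_3>}$ of Ibriga and Sun over $d_1d_2d_3\le t$.

The positive constants $c_k,C_k$ depend only on $k$. Finally, put

$$
N_k(R)=\binom{R+k-2}{k-1}.
$$

This is the number of $k$-tuples of nonnegative integers with sum $R-1$. It satisfies $N_k(R)=\sum_{r=1}^RN_{k-1}(r)$ and $N_k(R)\ge R^{k-1}/(k-1)!$.

## 3 Methodology

### 3.1 Model

Let $\Sigma(m,t)$ be the set of sums of at most $m$ rank-one tensors, each with at most $t$ nonzero entries. We seek to represent or approximate $\mathcal T$ in $\Sigma(m,K\|\mathcal T\|_0)$, where $m$ and $K$ depend neither on the dimensions nor on $\|\mathcal T\|_0$.

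A rank-$m$ COSTCO fit with cardinalities $s_1,s_2,s_3$ lies in $\Sigma(m,s_1s_2s_3)$, so our lower bounds apply to it. Our class is larger because each term may have its own shape, and a positive result needs this freedom. Indeed, the tensor (1) has no zero slice, so common cardinalities force $ms_\ell\ge n$ for each $\ell$. If also $s_1s_2s_3\le K\|\mathcal T\|_0$, then $m^3\ge1/(3K\alpha)$, which is unbounded as $\alpha\to0$.

### 3.2 Algorithm

The idea is to express each fiber using only fibers that are no denser than itself.

**Algorithm 1: Sorted fiber expansion.** The input is a tensor $\mathcal T$ and, optionally, a covariate matrix $\mathbf M$ with $n_1$ rows.

1. If $\mathcal T$ has order one, return it.
2. List the mode-1 fibers of $\mathcal T$ and the columns of $\mathbf M$ as $\mathbf x_1,\dots,\mathbf x_J$, with $\|\mathbf x_j\|_0$ nondecreasing.
3. Select linearly independent *pivots* $\mathbf x_{j_1},\dots,\mathbf x_{j_m}$, with $j_1<\dots<j_m$.
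4. Choose $\mathbf u_1,\dots,\mathbf u_m$ so that, for each $i$, the vectors $\mathbf u_1,\dots,\mathbf u_i$ span the same space as the first $i$ pivots.
5. Project each $\mathbf x_j$ orthogonally onto the span of the pivots with index at most $j$, and expand the result in the $\mathbf u_i$. Collect the coefficients of $\mathbf u_i$ into a tensor $\mathcal T_i$ of order $k-1$ (from the fibers) and a vector $\mathbf y_i$ (from the columns).
6. Decompose each $\mathcal T_i$ recursively. Return the resulting terms of $\sum_i\mathbf u_i\otimes\mathcal T_i$ and $\sum_i\mathbf u_i\otimes\mathbf y_i$.

In the *exact version*, the pivots are all the vectors not in the span of their predecessors, so Line 5 loses nothing. The *approximate version* selects pivots by the random rule of Lemma 4.

## 4 Theoretical Analysis

We first treat tensors of exactly low rank, and then tensors of approximately low rank. Throughout, $k\ge2$.

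### 4.1 Case 1: Exactly Low-rank Tensor and Matrix

**Assumption 1** (Coupled structure). There are vectors $\mathbf a_r,\mathbf v_r$ and order-$(k-1)$ tensors $\mathcal P_r$ of rank at most one such that

$$
\mathcal T=\sum_{r=1}^R\mathbf a_r\otimes\mathcal P_r,\qquad \mathbf M=\sum_{r=1}^R\mathbf a_r\otimes\mathbf v_r .
$$

No sparsity, incoherence or uniqueness is required of these factors. Taking $\mathbf M=0$ covers every tensor of rank at most $R$.

**Theorem 1** (Sparse components exist). *Under Assumption 1, for each row of the table there are at most $R$ vectors $\mathbf u_i$ with the following properties.*

- ***Tensor:*** *$\mathcal T$ is a sum of at most $m$ rank-one terms. Each has at most $K\|\mathcal T\|_0$ nonzero entries and has some $\mathbf u_i$ as its first factor.*
- ***Matrix:*** *$\mathbf M=\sum_i\mathbf u_i\otimes\mathbf y_i$, with $\|\mathbf u_i\otimes\mathbf y_i\|_0\le K\|\mathbf M\|_0$.*

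| | $m$ | $K$ | Further property |
|---|---|---|---|
| (a) | $R^{k-1}$ | $1$ | |
| (b) | $N_k(R)$ | $R^{k-2}$ | |
| (c) | $R^{k-1}$ | $R^{k-1}$ | the tensor terms are mutually orthogonal |

Thus the tensor and its covariates can be made sparse together, and the coupled mode still uses only $R$ distinct vectors. Versions (a) and (c) are computed from the entries by linear algebra. Version (b) also uses the decomposition in Assumption 1.

The count in (b) is optimal.

**Theorem 2** (Fewer components do not suffice). *Fix $R\ge2$ and $\delta\in(0,1)$. There is $c=c(k,R,\delta)>0$ such that, for all large $n$, some nonnegative $\mathcal T\in(\mathbb R^n)^{\otimes k}$ of rank $R$ with $\|\mathcal T\|_0\le R^kn^{k-1}$ satisfies*

$$
\|\mathcal T-\mathcal S\|_F^2\ \ge\ (1-\delta)\Big(1-\frac m{N_k(R)}\Big)\|\mathcal T\|_F^2 \tag{2}
$$

*for every $m$ and every $\mathcal S\in\Sigma\big(m,\ c\,n^{1/(R-1)}\|\mathcal T\|_0\big)$.*

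*If $1-\delta$ is replaced by a constant $c_k$, then $\mathcal T$ can be taken to have orthonormal factors in every mode, with weights satisfying $\lambda_{\max}/\lambda_{\min}\le2^{k/2-1}$.*

Hence, for every finite $K\ge R^{k-2}$, the worst-case number of sparse components is exactly $N_k(R)$. For $1\le K<R^{k-2}$ it lies between $N_k(R)$ and $(k-1)!\,N_k(R)$. We do not know the least $K$ at which the exact count holds.

**Remark 1** (Role of the mass condition). Theorem 2 does not conflict with the analysis of Ibriga and Sun, whose Assumption 5 rules out this cancellation. Suppose $k=3$, the unit factors have entries at most $\mu/\sqrt d$ in absolute value, and the unit rank-one terms have Gram matrix at least $\mathbf I/2$. Then

$$
\|\mathcal T\|_0\ge\frac{\|\mathcal T\|_F^2}{\|\mathcal T\|_\infty^2}\ge\frac{d^3}{2R\mu^6}.
$$

So $d$-sparse components are then not much denser than the tensor. Theorem 2 shows that orthogonality and balanced weights alone give no such guarantee.

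### 4.2 Case 2: Approximately Low-rank Tensor

Let $e_R(\mathcal T)=\inf\{\|\mathcal T-\mathcal L\|_F:\operatorname{rank}\mathcal L\le R\}$. The competitor $\mathcal L$ may have no zero entries at all, so Theorem 1 cannot usefully be applied to it.

**Theorem 3** (Oracle inequality). *For $\epsilon>0$ and $\theta>1$, put*

$$
q=\frac R{\log\theta}\log\Big(1+\frac{2\theta}{(\theta-1)^2\epsilon^2}\Big),\qquad B_k=(1+\theta^{3/2})^{k-1}-1 .
$$

*For every order-$k$ tensor $\mathcal T$ there is $\mathcal S\in\Sigma(q^{k-1},\,q^{k-1}\|\mathcal T\|_0)$ with*

$$
\|\mathcal T-\mathcal S\|_F\le B_k\big(e_R(\mathcal T)+\epsilon\|\mathcal T\|_F\big).
$$

The factor $B_k$ can be made arbitrarily close to $1$ for matrices and to $3$ for third-order tensors. The construction uses only matrix computations and random sampling, and never fits a CP model.

To state optimality, define $m_K(R,\epsilon,\Lambda)$ as the least $m$ with the following property. In all dimensions, every $\mathcal T$ with $e_R(\mathcal T)\le\epsilon\|\mathcal T\|_F$ has some $\mathcal S\in\Sigma(m,K\|\mathcal T\|_0)$ with $\|\mathcal T-\mathcal S\|_F\le\Lambda\epsilon\|\mathcal T\|_F$.

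**Theorem 4** (Optimal number of components). *Let $2^{k+1}\le\Lambda\le1/(2\epsilon)$, and put*

$$
Q=\Big(\frac{R\log(1/\epsilon)}{\log\Lambda}\Big)^{k-1}.
$$

*Then $m_K(R,\epsilon,\Lambda)\ge c_kQ$ for every finite $K$, and $m_K(R,\epsilon,\Lambda)\le C_kQ$ for every $K\ge C_kQ$.*

The following table summarizes the worst-case counts. In the last row, $\gamma\in(0,1)$ is fixed and $\epsilon$ is small.

| Relative distance to rank $R$ | Target relative error | Matrices | Third-order tensors |
|---|---|---|---|
| $0$ | $0$ | $R$ | $R(R+1)/2$ |
| $\epsilon$ | $16\epsilon$ | $\Theta(R\log(1/\epsilon))$ | $\Theta(R^2\log^2(1/\epsilon))$ |
| $\epsilon$ | $\epsilon^{1-\gamma}$ | $\Theta(R/\gamma)$ | $\Theta(R^2/\gamma^2)$ |

### 4.3 Recovery under Distribution-free Noise

Ibriga and Sun measure noise only through its sparse spectral norm. That norm tests against sparse rank-one tensors, so it is not obvious that it controls the error when the true components are dense. It does, with a rank dependence that we can identify.

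**Corollary 1.** *Let $\mathcal C$ be the set of tensors with rank at most $R$ and at most $s$ nonzero entries. Suppose we observe $\mathcal Y=\mathcal T+\mathcal E$, with $\mathcal T\in\mathcal C$ and $\|\mathcal E\|_{\langle Ks\rangle}\le\tau$.*

- ***Upper bound:*** *If $K\ge2(2R)^{k-1}$, every $\widehat{\mathcal T}\in\mathcal C$ with $\|\mathcal Y-\widehat{\mathcal T}\|_{\langle Ks\rangle}\le\tau$ satisfies $\|\widehat{\mathcal T}-\mathcal T\|_F\le2(2R)^{(k-1)/2}\tau$.*
- ***Lower bound:*** *For $R\ge2$, every $K\ge1$ and all large $n$, there is $s\le R^kn^{k-1}$ for which every estimator has worst-case error at least $\sqrt{N_k(R)/2}\,\tau$. This holds even with noiseless covariate matrices on all modes.*

For third-order tensors the optimal dimension-free bound is therefore of order $R\tau$. With entries revealed on a set $\Omega$ with probability $p$, one may take $\mathcal Y$ to be the zero-filled data divided by $p$. Then $\mathcal E$ includes the sampling error. We make no claim that $\widehat{\mathcal T}$ can be computed efficiently.

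---

# Supplementary Material

Section S.1 gives two extensions. Section S.2 proves the theorems and the corollary from four lemmas, which are proved in Section S.3.

## S.1 Some Extensions

### S.1.1 Density of the True Components

**Proposition 1.** *If the factors of a CP decomposition of $\mathcal T$ are linearly independent in every mode, then each term has at most $\|\mathcal T\|_0^{k/(k-1)}$ nonzero entries. The exponent is optimal for $k\ge3$.*

*Proof.* Let the factors of one term have support sizes $d_1,\dots,d_k$. Contracting mode $\ell$ with a dual vector isolates the product of its other $k-1$ factors. This contraction is supported on the nonzero mode-$\ell$ fibers, so $\prod_{\ell'\ne\ell}d_{\ell'}\le\|\mathcal T\|_0$. Multiplying over $\ell$ gives the bound.

For optimality, take $\mathbf 1^{\otimes k}-\bar{\mathbf z}^{\otimes k}$ with one flagged index. It has at most $kn^{k-1}$ nonzero entries, and its first term has $n^k$. $\square$

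### S.1.2 Moderate Dimensions

Theorem 2 fixes $R$ and lets $n$ grow, and it is informative only when $n$ is at least exponential in $R$. For $k\ge3$, a superpolynomial dimension is unavoidable.

**Proposition 2.** *If $\operatorname{rank}\mathcal T\le R$ and all dimensions are at most $n$, then $\mathcal T\in\Sigma\big(Rh^{k-1},(2R)^{k-1}\|\mathcal T\|_0\big)$, where $h=1+\lfloor\log_2n\rfloor$.*

*Proof.* We cover the support by at most $h^{k-1}$ disjoint boxes, each of size at most $(2R)^{k-1}\|\mathcal T\|_0$. Restricting a CP decomposition to each box then gives the claim. The cover is built by induction on $k$, and the case $k=1$ is trivial.

For $0\le t<h$, let $A_t$ be the union of the supports of the mode-1 fibers with fewer than $2^{t+1}$ nonzero entries, and let $A_{-1}=\emptyset$. At most $R$ of these fibers span the rest, so $|A_t|\le R2^{t+1}$.

The slices indexed by $A_t\setminus A_{t-1}$ are supported on fibers with at least $2^t$ nonzero entries. There are at most $2^{-t}\|\mathcal T\|_0$ such fibers. A generic linear combination of these slices has rank at most $R$, and its support is the union of theirs. Cover this support by induction, and take the product of each box with $A_t\setminus A_{t-1}$. $\square$

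## S.2 Proofs of the Main Results

### S.2.1 Proof of Theorem 1

The first lemma controls supports, and the second controls ranks.

**Lemma 1.** *In either version of Algorithm 1, put $w_i=\|\mathbf x_{j_i}\|_0$. Then*

$$
\|\mathbf u_i\|_0\le i\,w_i,\qquad w_i\|\mathcal T_i\|_0\le\|\mathcal T\|_0,\qquad w_i\|\mathbf y_i\|_0\le\|\mathbf M\|_0 .
$$

**Lemma 2.** *Under Assumption 1, Line 4 of the exact version can be carried out so that $\operatorname{rank}\mathcal T_i\le\pi(i)$, where the $\pi(i)$ are distinct elements of $\{1,\dots,R\}$.*

Run the exact version. There are at most $R$ pivots, because all $\mathbf x_j$ lie in the span of the $\mathbf a_r$. We have $\mathcal T=\sum_i\mathbf u_i\otimes\mathcal T_i$ and $\mathbf M=\sum_i\mathbf u_i\otimes\mathbf y_i$. Each $\mathcal T_i$ is a contraction of $\mathcal T$ with a dual vector, so it has rank at most $R$. We induct on the order, using $\mathbf M=0$ in the recursive calls. An order-one tensor is a single term.

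**(a)** Take the $\mathbf u_i$ to be the pivots, so $\|\mathbf u_i\|_0=w_i$. By induction, $\mathcal T_i\in\Sigma(R^{k-2},\|\mathcal T_i\|_0)$. By Lemma 1, every tensor term has at most $w_i\|\mathcal T_i\|_0\le\|\mathcal T\|_0$ nonzero entries. Likewise every matrix term has at most $\|\mathbf M\|_0$.

**(b)** For $k=2$ this is (a). For $k\ge3$, use the basis of Lemma 2. By induction, $\mathcal T_i\in\Sigma\big(N_{k-1}(\pi(i)),R^{k-3}\|\mathcal T_i\|_0\big)$. Since the $\pi(i)$ are distinct, the number of terms is at most $\sum_{r\le R}N_{k-1}(r)=N_k(R)$. Each has at most

$$
Rw_i\cdot R^{k-3}\|\mathcal T_i\|_0\le R^{k-2}\|\mathcal T\|_0
$$

nonzero entries. Each matrix term has at most $R\|\mathbf M\|_0$.

**(c)** At every level, obtain the $\mathbf u_i$ from the pivots by Gram–Schmidt. Two distinct terms then have orthogonal factors in the mode where their branches of the recursion separate. By Lemma 1, each of the $k-1$ levels costs at most a factor $R$ in the support size. $\square$

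### S.2.2 Proof of Theorem 2

**Step 1: Expanding a small tensor.** Let $\mathcal G$ be indexed by $\mathbf i\in\{0,\dots,H\}^k$, and write $|\mathbf i|=\sum_\ell i_\ell$. For an integer $\Gamma\ge2$, take disjoint index sets $I_0,\dots,I_H$ with $|I_i|=\Gamma^{H-i}$. They fit inside $\{1,\dots,n\}$ whenever $n\ge2\Gamma^H$. Let $\mathbf f_i$ be the indicator of $I_i$ scaled to unit norm, and define

$$
\mathcal G^\Gamma=\sum_{\mathbf i}\mathcal G(\mathbf i)\,\mathbf f_{i_1}\otimes\cdots\otimes\mathbf f_{i_k}.
$$

This applies an isometry to each mode. It preserves rank, Frobenius norm, nonnegativity and orthogonality of factors.

**Lemma 3.** *Suppose $\mathcal G(\mathbf i)=0$ whenever $|\mathbf i|<H$, and $\mathcal G(\mathbf i)^2\ge g>0$ for at least $F$ indices with $|\mathbf i|=H$. Let $\delta\in(0,1)$ and $K\le\delta^k(H+1)^{-k(k+1)}\Gamma$. Then every $\mathcal S\in\Sigma(m,K\|\mathcal G^\Gamma\|_0)$ satisfies*

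$$
\|\mathcal G^\Gamma-\mathcal S\|_F^2\ge(1-\delta)\,g\,(F-m).
$$

*Moreover, $\|\mathcal G^\Gamma\|_0\le(H+1)^k\Gamma^{(k-1)H}$.*

We take $H=R-1$, $\Gamma=\lfloor(n/2)^{1/H}\rfloor$ and $\mathcal T=\mathcal G^\Gamma$. The lemma then gives $\|\mathcal T\|_0\le R^kn^{k-1}$ and allows $K=c\,n^{1/(R-1)}$. Exactly $N_k(R)$ indices have $|\mathbf i|=H$. It remains to choose $\mathcal G$.

**Step 2: The first example.** For $\zeta>0$ put $t_r=r\zeta$ and

$$
\mathcal G_\zeta(\mathbf i)=\sum_{r=1}^R\frac{t_r^{\,i_1}\cdots t_r^{\,i_k}}{\prod_{r'\ne r}(t_r-t_{r'})}. \tag{3}
$$

The factors are linearly independent Vandermonde vectors, so the rank is $R$. The right side of (3) is the divided difference of $x^{|\mathbf i|}$ at $t_1,\dots,t_R$. It equals $0$ for $|\mathbf i|<R-1$ and $1$ for $|\mathbf i|=R-1$. For larger $|\mathbf i|$ it is a positive multiple of $\zeta^{|\mathbf i|-R+1}$.

Hence $\|\mathcal G_\zeta\|_F^2\to N_k(R)$ as $\zeta\to0$. Choose $\zeta$ with $\|\mathcal G_\zeta\|_F^2\le N_k(R)/(1-\delta/2)$. Lemma 3, with $g=1$, $F=N_k(R)$ and $\delta/2$ in place of $\delta$, gives (2).

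**Step 3: The orthogonal example.** Let $\omega_0=\omega_H=1/2$, and $\omega_r=1$ for $0<r<H$. Summing over the $2H$-th roots of unity gives, for every integer $b$,

$$
\sum_{r=0}^H\omega_r\cos(\pi rb/H)=H\cdot1\{b\equiv0\bmod 2H\}. \tag{4}
$$

Define $\mathbf q_r(i)=\sqrt{\omega_i}\cos(\pi ir/H)$ for $0\le i,r\le H$. By (4), these vectors are orthogonal and $\|\mathbf q_r\|_2^2=H/(2\omega_r)$. Put

$$
\mathcal G=\frac1H\sum_{r=0}^H(-1)^r\omega_r\,\mathbf q_r^{\otimes k}.
$$

After the factors are normalized and the signs are absorbed into one mode, the weights are proportional to $\omega_r^{1-k/2}$. Their ratio is at most $2^{k/2-1}$.

Let $\sigma_1,\dots,\sigma_k$ be independent uniform signs. The identity $\prod_\ell\cos x_\ell=\mathbb E\cos(\sum_\ell\sigma_\ell x_\ell)$ and (4) give

$$
\mathcal G(\mathbf i)=\Big(\prod_\ell\omega_{i_\ell}\Big)^{1/2}\,\mathbb P\Big(\sum_\ell\sigma_\ell i_\ell\equiv H\bmod 2H\Big).
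$$

So $0\le\mathcal G\le1$, $\mathcal G(\mathbf i)=0$ for $|\mathbf i|<H$, and $\mathcal G(\mathbf i)^2\ge8^{-k}$ for $|\mathbf i|=H$. Given the signs and $i_1,\dots,i_{k-1}$, at most one $i_k$ solves the congruence. Therefore

$$
\|\mathcal G\|_F^2\le\sum_{\mathbf i}\mathcal G(\mathbf i)\le R^{k-1}\le(k-1)!\,N_k(R).
$$

Lemma 3 with $\delta=1/2$ proves the claim with $c_k=8^{-k}/(2(k-1)!)$. $\square$

### S.2.3 Proof of Theorem 3

**Lemma 4.** *Let $\mathbf X$ have columns $\mathbf x_1,\dots,\mathbf x_J$, and let its squared Frobenius distance to the matrices of rank at most $R$ be at most $\xi$, where $\xi>0$. For every $\theta>1$ there is a set $D\subseteq\{1,\dots,J\}$ with*

$$
\sum_j\operatorname{dist}\big(\mathbf x_j,\operatorname{span}\{\mathbf x_i:i\in D,\ i\le j\}\big)^2\le\theta^3\xi,\qquad
|D|\le\frac R{\log\theta}\log\Big(1+\frac{2\theta\|\mathbf X\|_F^2}{(\theta-1)^2\xi}\Big).
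$$

We induct on $k$. For $k=1$ take $\mathcal S=\mathcal T$, which matches $B_1=0$. Now let $k\ge2$ and $\mathcal T\ne0$, and put $e=e_R(\mathcal T)+\epsilon\|\mathcal T\|_F$.

**Step 1: The first mode.** Let $\mathbf X$ hold the sorted fibers, and let $\mathbf X_R$ be its best rank-$R$ approximation. Apply Lemma 4 with $\sqrt\xi=\|\mathbf X-\mathbf X_R\|_F+\epsilon\|\mathcal T\|_F$. Unfolding does not increase rank, so $\sqrt\xi\le e$. Also $\|\mathbf X\|_F^2/\xi\le\epsilon^{-2}$, so $|D|\le q$.

Discard each selected fiber that lies in the span of earlier selected ones. Use the rest as pivots, with Gram–Schmidt in Line 4. The fibers of $\widetilde{\mathcal T}=\sum_i\mathbf u_i\otimes\mathcal T_i$ are the projections of Line 5. Hence

$$
\|\mathcal T-\widetilde{\mathcal T}\|_F\le\theta^{3/2}e,\qquad \sum_i\|\mathcal T_i\|_F^2=\|\widetilde{\mathcal T}\|_F^2\le\|\mathcal T\|_F^2. \tag{5}
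$$

**Step 2: The coefficient tensors are nearly low-rank.** If $\mathcal L$ has rank at most $R$, so does $\mathcal L\times_1\mathbf u_i$. Bessel's inequality gives

$$
\sum_ie_R(\mathcal T_i)^2\le\sum_i\|(\widetilde{\mathcal T}-\mathcal L)\times_1\mathbf u_i\|_F^2\le\|\widetilde{\mathcal T}-\mathcal L\|_F^2 .
$$

Taking the infimum over $\mathcal L$ and using (5), we get

$$
\Big(\sum_ie_R(\mathcal T_i)^2\Big)^{1/2}\le\theta^{3/2}e+e_R(\mathcal T). \tag{6}
$$

**Step 3: Recursion.** Let $\mathcal S_i\in\Sigma(q^{k-2},q^{k-2}\|\mathcal T_i\|_0)$ be the approximation of $\mathcal T_i$ given by induction, and put $\mathcal S=\sum_i\mathbf u_i\otimes\mathcal S_i$. By Lemma 1, $\mathcal S\in\Sigma(q^{k-1},q^{k-1}\|\mathcal T\|_0)$. Minkowski's inequality, (5) and (6) give

$$
\|\widetilde{\mathcal T}-\mathcal S\|_F=\Big(\sum_i\|\mathcal T_i-\mathcal S_i\|_F^2\Big)^{1/2}\le B_{k-1}(1+\theta^{3/2})\,e .
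$$

Adding the first bound in (5) finishes the proof, since $B_k=\theta^{3/2}+(1+\theta^{3/2})B_{k-1}$. $\square$

### S.2.4 Proof of Theorem 4

**Step 1: Upper bound.** Apply Theorem 3 with $\theta^{3(k-1)/2}=\Lambda/2^k$. The relative error is at most

$$
2B_k\epsilon\le2^k\theta^{3(k-1)/2}\epsilon=\Lambda\epsilon .
$$

Since $\Lambda\ge2^{k+1}$, we have $\Lambda/2^k\ge\Lambda^{1/(k+1)}\ge2$. So $\log\theta\ge c_k\log\Lambda$ and $\theta/(\theta-1)^2\le C_k$. This gives $q^{k-1}\le C_kQ$.

**Step 2: A hard instance.** Put $\rho_0=3\Lambda$ and

$$
h=\max\Big\{1,\Big\lfloor\frac{\log(1/\epsilon)}{k\log\rho_0}\Big\rfloor\Big\}\ \ge\ \frac{\log(1/\epsilon)}{4k\log\Lambda}.
$$

Fix $\mathcal G_\zeta$ from (3) with $\|\mathcal G_\zeta\|_F^2\le\frac32N_k(R)$. For $R=1$ it is the single entry $1$.

Let $H=hR-1$. Write each index in $\{0,\dots,H\}$ as $Rb+i$, with $0\le b<h$ and $0\le i<R$. For $\rho\ge\rho_0$, define

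$$
\mathcal A(R\mathbf b+\mathbf i)=\rho^{|\mathbf b|-(h-1)}\,\mathcal G_\zeta(\mathbf i),\qquad
\mathcal G(R\mathbf b+\mathbf i)=\mathcal A(R\mathbf b+\mathbf i)\,1\{|\mathbf b|\ge h-1\}.
$$

Since $\rho^{|\mathbf b|}$ is a product over the modes, $\mathcal A$ has rank at most $R$. A nonzero entry of $\mathcal G$ has index sum $R|\mathbf b|+|\mathbf i|\ge H$. There are $F=N_k(h)N_k(R)$ entries with $|\mathbf b|=h-1$ and $|\mathbf i|=R-1$. They have index sum $H$ and value $1$.

**Step 3: Calibration.** We choose $\rho$ so that

$$
\|\mathcal G-\mathcal A\|_F\le\epsilon\|\mathcal G\|_F\qquad\text{and}\qquad\Lambda^2\epsilon^2\|\mathcal G\|_F^2\le\tfrac38F. \tag{7}
$$

If $h=1$, then $\mathcal G=\mathcal A=\mathcal G_\zeta$, and (7) follows from $\Lambda\epsilon\le1/2$.

If $h\ge2$, then

$$
\frac{\|\mathcal G-\mathcal A\|_F^2}{\|\mathcal G\|_F^2}=\frac{\sum_{|\mathbf b|<h-1}\rho^{2|\mathbf b|}}{\sum_{|\mathbf b|\ge h-1}\rho^{2|\mathbf b|}} .
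$$

The numerator is at least $1$ and the denominator is at most $\rho^{2hk}$. So the ratio is at least $\epsilon^2$ at $\rho=\rho_0$. It tends to $0$ as $\rho\to\infty$, so it equals $\epsilon^2$ at some $\rho\ge\rho_0$.

At most $N_k(h)$ tuples $\mathbf b$ have any given sum below $h-1$. For this $\rho$ we therefore have

$$
\Lambda^2\epsilon^2\|\mathcal G\|_F^2=\Lambda^2\|\mathcal G-\mathcal A\|_F^2\le\frac{\Lambda^2N_k(h)\|\mathcal G_\zeta\|_F^2}{\rho^2-1}\le\tfrac3{16}F,
$$

which proves (7).

**Step 4: Conclusion.** Given $K$, take $\Gamma$ large enough for Lemma 3 with $\delta=1/8$, and set $\mathcal T=\mathcal G^\Gamma$. Comparing $\mathcal T$ with $\mathcal A^\Gamma$ and using (7) gives $e_R(\mathcal T)\le\epsilon\|\mathcal T\|_F$. If $m\le F/2$, every $\mathcal S\in\Sigma(m,K\|\mathcal T\|_0)$ has

$$
\|\mathcal T-\mathcal S\|_F^2\ge\tfrac7{16}F>\Lambda^2\epsilon^2\|\mathcal T\|_F^2 .
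$$

Hence $m_K(R,\epsilon,\Lambda)>F/2\ge(hR)^{k-1}/(2((k-1)!)^2)\ge c_kQ$. $\square$

### S.2.5 Proof of Corollary 1

The difference $\mathcal D=\widehat{\mathcal T}-\mathcal T$ has rank at most $2R$, at most $2s$ nonzero entries, and $\|\mathcal D\|_{\langle Ks\rangle}\le2\tau$. By Theorem 1(c), it is a sum of at most $(2R)^{k-1}$ nonzero orthogonal rank-one terms $\mathcal S_j$ with $\|\mathcal S_j\|_0\le Ks$. Each satisfies

$$
\|\mathcal S_j\|_F=\langle\mathcal D,\mathcal S_j\rangle/\|\mathcal S_j\|_F\le2\tau .
$$

Summing the squares gives the upper bound.

For the lower bound, let $N=N_k(R)$. Take $\mathcal T$ from Theorem 2 with $\delta=1/N$ and $c\,n^{1/(R-1)}\ge K$, and let $s=\|\mathcal T\|_0$. Inequality (2) with $m=1$ gives

$$
\|\mathcal T\|_{\langle Ks\rangle}^2=\|\mathcal T\|_F^2-\min_{\mathcal S\in\Sigma(1,Ks)}\|\mathcal T-\mathcal S\|_F^2\le\frac2N\|\mathcal T\|_F^2 .
$$

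Rescale so that $\|\mathcal T\|_{\langle Ks\rangle}=\tau$. Then $\mathcal Y=0$ is consistent with both $\mathcal T$ and $-\mathcal T$. These two tensors have the same factors up to sign, so they admit the same covariate matrices. Any estimator errs on one of them by at least $\|\mathcal T\|_F\ge\sqrt{N/2}\,\tau$. $\square$

## S.3 Proofs of Lemmas 1–4

### S.3.1 Proof of Lemma 1

The vector $\mathbf u_i$ is a combination of $i$ pivots, each with at most $w_i$ nonzero entries. This gives the first bound.

If $j<j_i$, the projection of $\mathbf x_j$ lies in the span of $\mathbf u_1,\dots,\mathbf u_{i-1}$, so its coefficient on $\mathbf u_i$ is zero. Thus each nonzero entry of $\mathcal T_i$ comes from a fiber $\mathbf x_j$ with $j\ge j_i$, and such a fiber has at least $w_i$ nonzero entries. Distinct fibers occupy disjoint entries of $\mathcal T$, so $w_i\|\mathcal T_i\|_0\le\|\mathcal T\|_0$. The same argument applies to $\mathbf M$. $\square$

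### S.3.2 Proof of Lemma 2

Let $\mathbf U$ be the matrix of the $m$ pivots. Projecting each $\mathbf a_r$ onto the column space of $\mathbf U$ changes neither $\mathcal T$ nor $\mathbf M$. So we may assume $[\mathbf a_1,\dots,\mathbf a_R]=\mathbf U\mathbf C$. The pivots lie in the span of the $\mathbf a_r$, so the $m\times R$ matrix $\mathbf C$ has rank $m$.

Process the rows of $\mathbf C$ in the order $i=m-1,\dots,1$. Whenever the last nonzero entry of row $i$ is in the same column as the last nonzero entry of a row $i'>i$, cancel it with a multiple of row $i'$. Each cancellation moves the last nonzero entry to the left. No row becomes zero, because the rank is preserved.

The process ends with a matrix $\mathbf E\mathbf C$, where $\mathbf E$ is unit upper triangular. The last nonzero entries of its rows lie in distinct columns $\pi(1),\dots,\pi(m)$.

Let the $\mathbf u_i$ be the columns of $\mathbf U\mathbf E^{-1}$. They satisfy Line 4, because $\mathbf E^{-1}$ is unit upper triangular. Since $\mathbf a_r=\sum_i(\mathbf E\mathbf C)_{ir}\mathbf u_i$, we get

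$$
\mathcal T_i=\sum_{r\le\pi(i)}(\mathbf E\mathbf C)_{ir}\,\mathcal P_r ,
$$

which has rank at most $\pi(i)$. $\square$

### S.3.3 Proof of Lemma 3

The tensor $\mathcal G^\Gamma$ is constant on each block $I_{i_1}\times\cdots\times I_{i_k}$. That block has $\Gamma^{kH-|\mathbf i|}$ entries and carries squared norm $\mathcal G(\mathbf i)^2$. Every nonzero block has at most $V=\Gamma^{(k-1)H}$ entries, so $\|\mathcal G^\Gamma\|_0\le(H+1)^kV$.

Put $\beta=\delta/(H+1)^k$. By the bound on $K$, each term of $\mathcal S$ is supported on a box with at most $\beta^k\Gamma V$ entries. Say that a box *hits* a block if it contains more than a fraction $\beta$ of it.

Suppose a box $A_1\times\cdots\times A_k$ hits two blocks $\mathbf i\ne\mathbf i'$ with $|\mathbf i|=|\mathbf i'|=H$. Then $|A_\ell|>\beta\,\Gamma^{H-\min(i_\ell,i'_\ell)}$ for each $\ell$. Since $\sum_\ell\min(i_\ell,i'_\ell)\le H-1$, the box has more than $\beta^k\Gamma V$ entries. So each term of $\mathcal S$ hits at most one of the $F$ given blocks.

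We may assume $m\le F$, and then $m\beta\le\delta$. At least $F-m$ of the given blocks are hit by no term. On each of them, $\mathcal S$ vanishes on at least a fraction $1-m\beta\ge1-\delta$ of the entries. Each therefore contributes at least $(1-\delta)g$ to the squared error. $\square$

### S.3.4 Proof of Lemma 4

Let $\mathbf V$ hold the top $R$ left singular vectors of $\mathbf X$, padded with zero columns if necessary. Put $\boldsymbol\alpha_j=\mathbf V^\top\mathbf x_j$. Then

$$
\sum_j\|\mathbf x_j-\mathbf V\boldsymbol\alpha_j\|_2^2\le\xi,\qquad\sum_j\|\boldsymbol\alpha_j\|_2^2\le\|\mathbf X\|_F^2,\qquad\|\mathbf V\|_F^2\le R .
$$

**The selection rule.** Set $\nu=(\theta-1)\xi/R$ and $\mathbf A_0=\nu\mathbf I_R$. At step $j$, compute

$$
\ell_j=\boldsymbol\alpha_j^\top\mathbf A_{j-1}^{-1}\boldsymbol\alpha_j,\qquad p_j=\min\{1,\ \ell_j/(\theta-1)\}.
$$

With probability $p_j$, add $j$ to $D$ and set $\mathbf A_j=\mathbf A_{j-1}+\boldsymbol\alpha_j\boldsymbol\alpha_j^\top/p_j$. Otherwise set $\mathbf A_j=\mathbf A_{j-1}$.

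**The error.** Consider

$$
f_j(\mathbf W)=\nu\|\mathbf W\|_F^2+\sum_{i\in D,\,i\le j}\|\mathbf x_i-\mathbf W\boldsymbol\alpha_i\|_2^2/p_i .
$$

Its minimizer is $\mathbf W_j=\big(\sum_{i\in D,\,i\le j}\mathbf x_i\boldsymbol\alpha_i^\top/p_i\big)\mathbf A_j^{-1}$, whose columns lie in the span of the vectors selected so far. So the $j$-th distance $d_j$ in the lemma is at most $\|\mathbf r_j\|_2$, where $\mathbf r_j=\mathbf x_j-\mathbf W_{j-1}\boldsymbol\alpha_j$.

We have $f_{j-1}(\mathbf W_{j-1}+\boldsymbol\Delta)=\min f_{j-1}+\operatorname{tr}(\boldsymbol\Delta\mathbf A_{j-1}\boldsymbol\Delta^\top)$. Subject to $\boldsymbol\Delta\boldsymbol\alpha_j=\mathbf y$, the least value of this trace is $\|\mathbf y\|_2^2/\ell_j$. Selecting $j$ therefore raises the minimum by

$$
\min_{\mathbf y}\Big\{\frac{\|\mathbf y\|_2^2}{\ell_j}+\frac{\|\mathbf r_j-\mathbf y\|_2^2}{p_j}\Big\}=\frac{\|\mathbf r_j\|_2^2}{p_j+\ell_j}.
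$$

There are three cases.

- If $0<p_j<1$, then $\ell_j=(\theta-1)p_j$. Given the past, the expected increase of the minimum is $\|\mathbf r_j\|_2^2/\theta$.
- If $p_j=1$, then $j$ is selected and $d_j=0$.
- If $p_j=0$, then $\boldsymbol\alpha_j=0$ and $d_j\le\|\mathbf x_j-\mathbf V\boldsymbol\alpha_j\|_2$.

The minimum starts at $0$, never decreases, and ends at most at $f_J(\mathbf V)$. Also

$$
\mathbb Ef_J(\mathbf V)\le\nu R+\sum_{j:\,\boldsymbol\alpha_j\ne0}\|\mathbf x_j-\mathbf V\boldsymbol\alpha_j\|_2^2 .
$$

Summing over the three cases gives $\mathbb E\sum_jd_j^2\le\theta(\nu R+\xi)=\theta^2\xi$.

**The size.** Each selection multiplies $\det\mathbf A_{j-1}$ by $1+\ell_j/p_j\ge\theta$. Let $Z=\sum_{j\in D}\|\boldsymbol\alpha_j\|_2^2/p_j$, so that $\mathbb EZ\le\|\mathbf X\|_F^2$. The arithmetic–geometric mean inequality gives

$$
\theta^{|D|}\le\frac{\det\mathbf A_J}{\nu^R}\le\Big(1+\frac Z{(\theta-1)\xi}\Big)^R .
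$$

By Markov's inequality, $\sum_jd_j^2>\theta^3\xi$ has probability at most $1/\theta$. Likewise $Z>2\theta\|\mathbf X\|_F^2/(\theta-1)$ has probability at most $(\theta-1)/(2\theta)$. So with probability at least $(\theta-1)/(2\theta)$ neither event occurs, and then both bounds of the lemma hold. $\square$
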